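# The Largest Convex Induced Model on Which Every Local Minimum, Differentiable or Not, Is Globally Optimal

Claude

*Autonomous unpublished manuscript*

**Kawaguchi, Huang, and Kaelbling (2019) proved that a differentiable local minimum of a training objective is globally optimal for a linear model spanned by nearby gradients. This article removes the differentiability assumptions and enlarges the induced model as far as possible. For any continuous model, we construct a convex cone of output directions that contains their perturbable gradient basis. Every local minimum is globally optimal on this cone if the convex loss is differentiable, and the same holds for almost every shift of an arbitrary convex loss. For standard smooth losses and architectures, the cone is generated by Taylor coefficients whose order is less than twice the leading order. No larger target-independent convex model has this property, even for the squared loss alone. We compute the cone for ReLU networks and analytic networks. In the analytic case, $n$ coincident units can supply all derivative features up to order $2n-3$, whereas the perturbable gradient basis stops at order one.**

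## 1 Introduction

Neural networks can have suboptimal local minima at any width (Ding, Li, & Sun, 2022). A guarantee that covers all architectures must therefore compare a local minimum with something other than the best network. Kawaguchi, Huang, and Kaelbling (2019) compared it with a convex model induced at the point itself, spanned by the gradients at nearby parameters that make the same predictions. Their main theorem states that a local minimum is globally optimal for this model, provided that both the network and the loss are differentiable. They left nondifferentiable points open.

Later work has developed the underlying geometry. Levin, Kileel, and Boumal (2025) characterized when a smooth parameterization maps local minima and critical points to local minima and stationary points of its image. Ribot, Alexandr, and Seigal (2026) used tangent cones to exclude local minima in function space. Grill, Kohn, and Marchetti (2026) defined the set of targets for which a parameter vector is a local minimum and studied it for monomial networks of width two.

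This article asks two questions. Does optimality for an induced model survive without differentiability? What is the largest induced model for which it holds? Our contributions are the following:

- We extend the main theorem of Kawaguchi et al. (2019) to every local minimum of every continuous model. We also extend it to every convex loss outside a null set of shifts, and this exception is necessary (theorem 1).
- We construct the largest convex induced model and describe it by Taylor coefficients (theorems 2 and 3). It can be much larger than both the perturbable gradient basis model and the convex hull of the tangent cone.
- We evaluate this model for deep ReLU networks under a nondegeneracy condition, and for one-hidden-layer, scalar-output ReLU networks at every point (theorem 4). For sums of analytic units, we evaluate it at every point where the relevant derivative features are independent (theorem 5).

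The proofs use standard ideas from variational analysis, namely proximal normals and the reading of a value function's gradient as a multiplier (Rockafellar & Wets, 2009, chapters 6 and 10). Generic multiplier rules for semialgebraic composite problems appear in Drusvyatskiy, Ioffe, and Lewis (2016). Our iterative construction resembles facial reduction (Borwein & Wolkowicz, 1981). The exponent two in theorem 3 is the threshold behind the superquadratic points of Birbrair and Denkowski (2017).

## 2 Preliminaries

**2.1 Problem Description.** Let $((x_i,y_i))_{i=1}^m$ be the training data, and let $f(x;\theta)\in\mathbb R^{d_y}$ be a model with parameters $\theta\in\mathbb R^{d_\theta}$. Put $N=md_y$ and $f_X(\theta)=(f(x_i;\theta))_{i=1}^m\in\mathbb R^N$. With weights $\lambda_i>0$, the objective is

$$L(\theta)=\Phi(f_X(\theta)),\qquad \Phi(z)=\sum_{i=1}^m\lambda_i\,\ell(z_i,y_i).$$

A statement holds *for almost every shift* if it holds with $\Phi(\cdot-b)$ in place of $\Phi$ for all $b\in\mathbb R^N$ outside a Lebesgue null set. For the absolute and quantile losses, this means almost all targets. For the hinge loss, it means almost all per-sample margins.

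**2.2 Notation.** We write $\overline{\operatorname{cone}}\,A$ for the smallest closed convex cone containing $A$, and $A^*=\{r:\langle r,v\rangle\ge0\text{ for all }v\in A\}$ for the dual cone. For a closed convex cone $C$, we write $\operatorname{lin}C=C\cap(-C)$, and $\operatorname{ri}C$ is its relative interior.

The following objects depend on a base point $\theta$, which we suppress:

$$p=f_X(\theta),\qquad \Delta(\theta')=f_X(\theta')-p.$$

Let $\tilde T_\epsilon$ be the span of all partial derivatives $\partial_kf_X(\theta')$ that exist at points with $\|\theta'-\theta\|\le\epsilon$ and $\Delta(\theta')=0$. These subspaces are nested, so they equal one subspace $\tilde T$ for all small $\epsilon>0$. When $f_X$ is differentiable near $\theta$, the space $\tilde T$ is the output space of the perturbable gradient basis model.

## 3 Nonconvex Optimization Landscapes without Differentiability

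**3.1 Assumptions.** We use two assumptions.

**Assumption 1** (Convex Loss). Each $\ell(\cdot,y_i):\mathbb R^{d_y}\to\mathbb R$ is convex.

**Assumption 2** (Continuous Model). The map $f_X$ is continuous.

Some refinements concern *piecewise analytic* maps, by which we mean continuous maps with subanalytic graph. This class is closed under composition. It contains networks built from ReLU, max pooling, sigmoid, tanh, GELU, and softmax, as well as the hinge and absolute losses.

The result to be improved requires the following:

PA1: Each $\ell(\cdot,y_i)$ is convex and differentiable.

PA2: The map $f_X$ is differentiable near $\theta$.

PA3: Wherever $f_X$ is differentiable, its value lies in the span of its partial derivatives.

**Proposition 1** *(Kawaguchi et al., 2019, theorem 2). Under PA1, PA2, and PA3, a local minimum $\theta$ of $L$ satisfies $L(\theta)=\inf_{z\in\tilde T}\Phi(z)$.*

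**3.2 Theory for Continuous Models.** Call $\omega:[0,\infty)\to[0,\infty)$ a *gauge* if $\omega(0)=0$ and $\omega(t)=o(t)$ as $t\to0$. A gauge will bound the error made in linearizing the loss. For a subspace $E\subseteq\mathbb R^N$, let $D_\omega(E)$ be the set of vectors $v$ for which there are $\theta_\nu\to\theta$ and $\tau_\nu>0$ with

$$\operatorname{dist}\big(\tau_\nu\Delta(\theta_\nu)-v,\,E\big)\to0,\qquad \tau_\nu\,\omega(\|\Delta(\theta_\nu)\|)\to0. \tag{3.1}$$

Thus, we magnify an output increment, ignore its component in $E$, and require the magnified linearization error to vanish. Define

$$K^{(0)}=\{0\},\qquad K^{(j+1)}=\overline{\operatorname{cone}}\,D_\omega\big(\operatorname{lin}K^{(j)}\big).$$

The cones increase because $D_\omega$ is monotone. The subspace $\operatorname{lin}K^{(j)}$ can grow at most $N$ times, so the sequence is constant from $j=N+1$ on. We call $K_\omega=K^{(N+1)}$ the *saturated cone* and $p+K_\omega$ the *saturated model class*. By induction on $j$,

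$$K_\omega\text{ is the smallest closed convex cone }C\text{ with }D_\omega(\operatorname{lin}C)\subseteq C. \tag{3.2}$$

**Theorem 1.** *Suppose that assumptions 1 and 2 hold.*

*(i) For every $\theta$ and every gauge $\omega$, the cone $K_\omega$ contains $\tilde T$ and every one-sided directional derivative of $f_X$ at $\theta$.*

*(ii) If the losses are differentiable, then at every local minimum $\theta$ of $L$ there is a gauge $\omega$ such that*

$$L(\theta)=\min_{v\in K_\omega}\Phi(f_X(\theta)+v). \tag{3.3}$$

*(iii) For arbitrary convex losses and almost every shift, the conclusion of (ii) holds at all local minima.*

Under PA2 and PA3 we have $p\in\tilde T$, and hence $\tilde T\subseteq p+K_\omega$. Parts (i) and (ii), whose proofs do not use assumption 2, therefore imply proposition 1. All proofs are in the appendix.

*3.2.1 Geometric View.* The first cone $K^{(1)}$ is the closed convex hull of the tangent cone to the local image of $f_X$. This is the model supplied by the classical first-order condition in output space (Rockafellar & Wets, 2009, theorem 6.12). At a local minimum, the loss gradient is orthogonal to every line in $K^{(1)}$. Moving along such a line costs only the linearization error, so much smaller movements in other directions can still decide the sign of the change in loss. The later cones collect these directions.

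The dual description is as follows. Let $P_\omega$ be the set of $r\in\mathbb R^N$ for which there is a constant $C\ge0$ with

$$\langle r,\Delta(\theta')\rangle\ge-C\,\omega(\|\Delta(\theta')\|)\quad\text{for all }\theta'\text{ near }\theta. \tag{3.4}$$

**Lemma 1.** *For every gauge, $\operatorname{ri}(K_\omega^*)\subseteq P_\omega\subseteq K_\omega^*$. In particular, $K_\omega=P_\omega^*$.*

*3.2.2 Examples.* The first example shows why the induced model is a cone. The second shows why part (iii) excludes a null set.

**Example 1: A ReLU Kink.** Let $f(x;w,c)=\max(0,wx+c)$, with inputs $0,1,2$ and $\theta=(1,0)$. Then

$$K_\omega=\mathbb R(0,1,2)+\mathbb R_{\ge0}(1,1,1)+\mathbb R_{\ge0}(0,-1,-1).$$

For the unweighted squared loss with targets $p-(\mu,-2,1)$, the point $\theta$ is a local minimum whenever $\mu\ge1$. Assigning a slope $\kappa$ to the ReLU at zero gives the gradient feature $(\kappa,1,1)$. A multiple of this feature lowers the loss unless $\kappa\mu=1$. Hence no fixed convention for the slope extends proposition 1.

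**Example 2: An Exceptional Target.** Let $f(x;a,w)=a\,w^\top x$, with the two coordinate vectors as inputs and $L=|aw_1|+|aw_2-1|$. The point $a=0$, $w=(1,0)$ is a local minimum of value one, although $\tilde T=\mathbb R^2$. Laurent and von Brecht (2018) observed this type of failure for linear networks.

**3.3 Theory for the Largest Induced Model.** From now on, $K$, $D$, and $P$ refer to the gauge $\omega(t)=t^2$. Like $\tilde T$, the cone $K$ is determined by the model, the inputs, and $\theta$. It does not depend on the loss or the targets. The next theorem is our main result.

**Theorem 2.** *Suppose that assumptions 1 and 2 hold.*

*(i) If the losses have locally Lipschitz gradients, then every local minimum $\theta$ of $L$ satisfies*

$$L(\theta)=\min_{v\in K}\Phi(f_X(\theta)+v). \tag{3.5}$$

*If instead $f_X$ and the losses are piecewise analytic, the same holds for almost every shift.*

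*(ii) Let $\ell(z,y)=\psi(z)-y^\top z+\chi(y)$, where $\psi$ is $C^2$ with positive definite Hessian and every $y\in\nabla\psi(\mathbb R^{d_y})$ is an admissible target. Fix the inputs and any $\theta$. Let $\mathcal M\subseteq\mathbb R^N$ be a convex set such that $L(\theta)=\inf_{\mathcal M}\Phi$ for all targets that make $\theta$ a local minimum. Then*

$$\mathcal M\subseteq f_X(\theta)+K.$$

*(iii) For the losses in (ii) and every $r\in\operatorname{ri}(K^*)$, there is $s_0>0$ such that $\theta$ is a local minimum whenever $\nabla\Phi(p)=sr$ with $0\le s\le s_0$.*

Part (i) covers the squared, cross-entropy, and squared hinge losses for all targets. Parts (ii) and (iii) cover the squared loss and the logistic loss with soft labels. For each of these two losses, the saturated model is thus the largest convex induced model at every point of every continuous architecture.

We next replace the limits in equation 3.1 by Taylor coefficients. An *arc* is a curve $\gamma:[0,\eta)\to\mathbb R^{d_\theta}$ with $\gamma(0)=\theta$ such that $\gamma$ and $\Delta\circ\gamma$ are convergent power series, with

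$$\Delta(\gamma(t))=c_kt^k+c_{k+1}t^{k+1}+\cdots,\qquad c_k\ne0.$$

**Theorem 3.** *If $f_X$ is piecewise analytic, then $K$ is the smallest closed convex cone $C$ such that, for every arc and every $j$ with $k\le j<2k$,*

$$c_k,\dots,c_{j-1}\in\operatorname{lin}C\quad\Longrightarrow\quad c_j\in C. \tag{3.6}$$

For $j=k$, the hypothesis is empty. As an illustration, let $f_X(t)=(t^3,t^j)$ with $j>3$ and $\theta=0$. Then $\tilde T=\{0\}$, and $K^{(1)}$ is the horizontal axis. The cone $K$ is the upper half-plane for $j=4$, the whole plane for $j=5$, and the horizontal axis for $j\ge6$.

## 4 Applications to Neural Networks

**4.1 Example: Deep ReLU Networks.** Let $h_i^{(0)}=x_i$, write $\bar h=(h,1)$, and set

$$z_i^{(l)}=W^{(l)}\bar h_i^{(l-1)},\qquad h_i^{(l)}=\max(0,z_i^{(l)}),\qquad f(x_i;\theta)=z_i^{(H+1)}.$$

A *kink* is a triple $(l,i,j)$ with $l\le H$ and $z^{(l)}_{i,j}=0$. For a direction $v=(\dot W^{(l)})_l$, put $\dot h_i^{(0)}=0$ and

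$$\dot z_i^{(l)}=\dot W^{(l)}\bar h_i^{(l-1)}+W^{(l)}(\dot h_i^{(l-1)},0),\qquad
\dot h=\begin{cases}\dot z,&z>0,\\0,&z<0,\\ \max(0,\dot z),&z=0,\end{cases} \tag{4.1}$$

where the second rule applies entrywise. Let $f_X'(v)=(\dot z_i^{(H+1)})_i$ and $\mathcal C=\overline{\operatorname{cone}}\,f_X'(\mathbb R^{d_\theta})$.

Multiplying the incoming weights and bias of a unit by $e^s$, and its outgoing weights by $e^{-s}$, preserves $f_X$. Let $\mathcal R$ be the span of the velocities of these rescalings at $\theta$.

*4.1.1 Background.* Griewank and Walther (2016) derived optimality conditions for piecewise smooth functions with linearly independent kinks. Yun, Sra, and Jadbabaie (2019) gave tests of local optimality for shallow ReLU networks. Part (i) below uses the kink independence idea of Griewank and Walther. Parts (ii) and (iii) identify the largest induced model.

*4.1.2 Result.*

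**Theorem 4.** *At every $\theta$, we have $\mathcal C+\tilde T\subseteq K$. Moreover:*

*(i) Suppose that for each hidden unit $(l,j)$, the vectors $\bar h_i^{(l-1)}$ with $z^{(l)}_{i,j}=0$ are linearly independent. Then $\mathcal C$ is the set of outputs of equation 4.1 when the rule at each kink is relaxed to $\dot h\ge\max(0,\dot z)$.*

*(ii) If $f_X'(v)=0$ only for $v\in\mathcal R$, then $K=\mathcal C$.*

*(iii) If $H=d_y=1$, then $K=\mathcal C+\tilde T$ for all inputs and all $\theta$.*

In the setting of theorem 1 and part (i), a local minimum therefore solves an explicit convex program. This program adds one variable and two linear inequalities per kink to the gradient basis model.

**4.2 Example: Sums of Analytic Units.** Let $\phi:\mathbb R^d\to\mathbb R^N$ be real analytic, and let

$$f_X(\theta)=\sum_{j=1}^na_j\phi(w_j),\qquad \theta=(a_j,w_j)_{j=1}^n. \tag{4.2}$$

The choice $\phi(w)=(\sigma(w^\top x_i))_i$ gives a one-hidden-layer network. The map $\phi$ may also be a deep subnetwork. A *group* $G$ is a maximal set of units with the same weight vector $w_j=u_G$.

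*4.2.1 Background.* Fukumizu and Amari (2000) showed that local minimality at a group depends on the Hessian of $g(w)=\langle\nabla\Phi(p),\phi(w)\rangle$. Ding, Li, and Sun (2026) studied all ways of splitting one unit of a local minimum into a group. They classified the resulting points when this Hessian is definite or indefinite. When it vanishes and $g$ is not locally zero, they proved that some splitting gives a saddle point. We find the derivative order that matters for each choice of output weights. The weighted power sums used below also occur in singular statistical models (Watanabe, 2009).

*4.2.2 Result.* For a group $G$ and $t\in\mathbb R^G$, put

$$M_k(t)=\sum_{j\in G}a_jt_j^k,\qquad Z_q=\{t:M_1(t)=\dots=M_q(t)=0\}.$$

Let $q_G$ be the least $q\ge1$ such that $M_{2q}$ is positive throughout $Z_q\setminus\{0\}$ or negative throughout it. This condition holds vacuously when $Z_q=\{0\}$. Set $q_G=\infty$ if there is no such $q$. Let $s_G$ be the largest number of sign changes in the partial sums of $(a_j)_{j\in G}$, over all orderings of $G$.

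Let $V_k(u)$ be the span of the partial derivatives of $\phi$ at $u$ of orders $0,\dots,k$. Write $\partial_\xi^k$ for the $k$th derivative in direction $\xi$. For finite $q_G$, define

$$Q_G=\overline{\operatorname{cone}}\Big\{\sum_{j\in G}a_j\,\partial_{\delta_j}^{2q_G}\phi(u_G)\ :\ \delta_j\in\mathbb R^d,\ \sum_{j\in G}a_j\delta_j^{\otimes k}=0\text{ for }1\le k\le q_G\Big\}.$$

**Theorem 5.** *Let $f_X$ be given by equation 4.2, and let $\theta$ be arbitrary. If the weights $a_j$ sum to zero on a nonempty subset of some group $G$, then $q_G=\infty$ and $K=\tilde T=\operatorname{span}\phi(\mathbb R^d)$. Otherwise:*

*(i) Every group satisfies $s_G\le q_G\le|G|$.*

*(ii) We have $K\supseteq\sum_G\big(V_{2q_G-1}(u_G)+Q_G\big)$.*

*(iii) If the vectors $\partial^\beta\phi(u_G)$, over all groups and all $|\beta|\le2q_G$, are linearly independent, then equality holds in (ii), whereas $\tilde T=\sum_GV_1(u_G)$.*

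For the smooth losses of theorem 2, the function $g$ must therefore vanish to order at least $2q_G$ at $u_G$ if $\theta$ is a local minimum. The case $q_G=1$ gives the known sign condition on the Hessian. Freezing parameters can only shrink $K$, so part (ii) also applies to an analytic last hidden layer of any deep scalar-output network.

Large values of $q_G$ are typical of large groups with mixed signs. Sort the weights by magnitude and keep one from each run of equal signs. The partial sums of the kept weights alternate. For independent symmetric weights with a common density, this gives $\mathbb E\,q_G\ge(|G|-1)/2$.

**Corollary 1.** *Let $\phi(w)=(\tanh(w^\top x_i))_{i=1}^m$, $n\ge2$, $w_1=\dots=w_n=u\ne0$, and $a_j=(-2)^j$. If $m\ge\binom{d+2n}{d}$, then for almost all inputs,*

$$\dim\tilde T=d+1,\qquad \dim\operatorname{span}K^{(1)}\le\binom{d+n}{d},\qquad \dim\operatorname{lin}K\ge\binom{d+2n-3}{d}.$$

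For $d=n=10$, the network has 110 parameters, and the three numbers are 11, 184,756, and 8,436,285.

**4.3 Proof Idea in Applications of Theorem 2.** To bound $K$ from below, we exhibit perturbations that satisfy equation 3.1. In theorem 5, canceling the first $q$ power sums makes the output move by $O(\rho^{q+1})$ when the units move by $\rho$. The linearization error is then $O(\rho^{2q+2})$, so derivatives up to order $2q+1$ remain visible. To bound $K$ from above, we check that a candidate cone has the closure property 3.2, or that its dual lies in $P$.

## 5 Conclusion

Global optimality for an induced model holds without differentiability of the model and, for almost every shift, without differentiability of the loss. For the squared and logistic losses, the saturated model is the largest target-independent convex model with this property. An explicit formula for it at degenerate points of deep ReLU networks remains open.

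## Appendix: Proofs of Theoretical Results

We use three standard facts about subanalytic sets (Hironaka, 1973; van den Dries & Miller, 1996):

- **F1.** A bounded set defined by a first-order formula from bounded subanalytic sets and polynomial inequalities is subanalytic.
- **F2.** A piecewise analytic function is $C^2$ on an open set of full measure.
- **F3.** If $A$ is subanalytic and $x\in\bar A$, there is an analytic curve $c$ on some $(-\eta,\eta)$ with $c(0)=x$ and $c(t)\in A$ for $t>0$.

In estimates, $c$ and $C$ denote positive constants that may change from line to line.

**A.1 Proof of Lemma 1.** Let $r\in P_\omega$. If $r\perp E$ and $v\in D_\omega(E)$, then equations 3.1 and 3.4 give

$$\langle r,v\rangle=\lim_\nu\tau_\nu\langle r,\Delta(\theta_\nu)\rangle\ge0.$$

Hence $r\perp\operatorname{lin}K^{(j)}$ implies $r\in(K^{(j+1)})^*$, which implies $r\perp\operatorname{lin}K^{(j+1)}$. By induction, $r\in K_\omega^*$.

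Now let $r\in\operatorname{ri}(K_\omega^*)$ and $E=\operatorname{lin}K_\omega$. Let $\pi$ be the orthogonal projection onto $E^\perp=\operatorname{span}K_\omega^*$. For a nonzero $v\in K_\omega\cap E^\perp$, we have $r-\eta v\in K_\omega^*$ for small $\eta>0$, and so $\langle r,v\rangle>0$.

Suppose that $r\notin P_\omega$. Then there are $\theta_\nu\to\theta$ whose increments $\Delta_\nu=\Delta(\theta_\nu)$ satisfy

$$\langle r,\pi\Delta_\nu\rangle=\langle r,\Delta_\nu\rangle<-\nu\,\omega(\|\Delta_\nu\|).$$

In particular, $\pi\Delta_\nu\ne0$. With $\tau_\nu=1/\|\pi\Delta_\nu\|$, we get $\tau_\nu\omega(\|\Delta_\nu\|)\le\|r\|/\nu$. Along a subsequence, $\tau_\nu\pi\Delta_\nu$ converges to a unit vector $v$ with $\langle r,v\rangle\le0$. But $v\in D_\omega(E)\cap E^\perp\subseteq K_\omega\cap E^\perp$, a contradiction.

Finally, $\operatorname{ri}(K_\omega^*)$ is dense in $K_\omega^*$, so $P_\omega^*=K_\omega^{**}=K_\omega$. □

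**A.2 Proof of Theorem 1.** (i) Let $r\in P_\omega$. Suppose that $\theta'$ lies in an open neighborhood on which equation 3.4 holds, that $\Delta(\theta')=0$, and that $e=\lim_{t\downarrow0}\Delta(\theta'+tv)/t$ exists. Then $\omega(\|\Delta(\theta'+tv)\|)=o(t)$, so $\langle r,e\rangle\ge0$. Taking $\theta'=\theta$ handles the directional derivatives at $\theta$. Taking $v$ to be either sign of a coordinate vector gives $r\perp\tilde T$. Now apply $K_\omega=P_\omega^*$.

For the other parts, it suffices to find a subgradient $r$ of the loss at $p$ that lies in $P_\omega$. Indeed, lemma 1 then gives

$$\Phi(p+v)\ge\Phi(p)+\langle r,v\rangle\ge\Phi(p)\qquad(v\in K_\omega),$$

with equality at $v=0$.

(ii) Put $r=\nabla\Phi(p)$ and

$$\omega(t)=\max_{\|u\|=t}|\Phi(p+u)-\Phi(p)-\langle r,u\rangle|.$$

This is a gauge. Near $\theta$, we have $0\le\Phi(p+\Delta)-\Phi(p)\le\langle r,\Delta\rangle+\omega(\|\Delta\|)$, so $r\in P_\omega$.

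(iii) For each closed parameter ball $U$ with rational center and radius, define

$$J_U(b)=\min_{\theta'\in U}\Phi(f_X(\theta')-b).$$

The set $f_X(U)$ is compact and $\Phi$ is Lipschitz on bounded sets, so $J_U$ is locally Lipschitz. By Rademacher's theorem, these countably many functions are all differentiable at almost every $b$. Fix such a $b$.

Let $\theta$ be a local minimum of the shifted objective. Choose $U$ so that $\theta$ is interior to $U$ and is a minimizer over $U$. Put $r=-\nabla J_U(b)$. For all $u$,

$$\Phi(p-b+u)\ge J_U(b-u)=\Phi(p-b)+\langle r,u\rangle+o(\|u\|).$$

By convexity, $r$ is a subgradient of $\Phi(\cdot-b)$ at $p$. Next, for $\theta'\in U$,

$$J_U(b+\Delta(\theta'))\le\Phi\big(f_X(\theta')-b-\Delta(\theta')\big)=J_U(b).$$

Hence $r\in P_\omega$ for the gauge $\omega(t)=\max_{\|u\|=t}|J_U(b+u)-J_U(b)+\langle r,u\rangle|$. □

**A.3 Proof of Theorem 2.** (i) If $\nabla\Phi$ is locally Lipschitz, the gauge in the proof of theorem 1(ii) is $O(t^2)$ near zero. In the piecewise analytic case, each $J_U$ is piecewise analytic by F1. By F2, the gauge in the proof of theorem 1(iii) is then $O(t^2)$ near zero for almost every $b$. Since $f_X$ is continuous, the subgradient $r$ lies in $P$ in both cases. This proves equation 3.5.

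(ii) and (iii) Fix $r\in P$. For small $s\ge0$, the targets $y_i=\nabla\psi(p_i)-sr_i/\lambda_i$ are admissible because $\nabla\psi$ is an open map. They are exactly the targets with $\nabla\Phi(p)=sr$. For these targets,

$$\Phi(p+u)-\Phi(p)=s\langle r,u\rangle+B(u),$$

where

$$B(u)=\sum_i\lambda_i\big[\psi(p_i+u_i)-\psi(p_i)-\nabla\psi(p_i)^\top u_i\big].$$

The function $B$ is convex and satisfies $c\|u\|^2\le B(u)\le C\|u\|^2$ near zero. By equation 3.4 and continuity of $f_X$, the point $\theta$ is a local minimum for all small $s\ge0$. With lemma 1, this proves (iii).

Taking $s=0$ gives $\inf_{\mathcal M-p}B=0$. By convexity, $B$ is bounded away from zero outside each neighborhood of zero, so $p\in\overline{\mathcal M}$. If $p+v\in\mathcal M$, then $p+tv\in\overline{\mathcal M}$ for $t\in[0,1]$. For a fixed small $s>0$, it follows that $st\langle r,v\rangle+B(tv)\ge0$. Dividing by $t$ and letting $t\downarrow0$ gives $\langle r,v\rangle\ge0$. Thus $v\in P^*=K$. □

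**A.4 Proof of Theorem 3.** Let $C$ be a closed convex cone, let $E=\operatorname{lin}C$, and let $\pi$ project onto $E^\perp$. By property 3.2, it suffices to show that rule 3.6 is equivalent to $D(E)\subseteq C$.

Suppose that $c_k,\dots,c_{j-1}\in E$ and $j<2k$. The points $\gamma(t)$, with $\tau=t^{-j}$ and $t\downarrow0$, show that $c_j\in D(E)$, because $\tau\|\Delta\|^2=O(t^{2k-j})$. Hence $D(E)\subseteq C$ implies the rule.

Conversely, assume the rule, and let $v\in D(E)\setminus E$. The set

$$A=\Big\{\Big(\theta',\Delta,\frac{\pi\Delta}{\|\pi\Delta\|},\frac{\|\Delta\|^2}{\|\pi\Delta\|}\Big):\ \|\theta'-\theta\|<1,\ \Delta=\Delta(\theta'),\ \|\Delta\|^2<\|\pi\Delta\|\Big\}$$

is subanalytic by F1. By equation 3.1, its closure contains $(\theta,0,\pi v/\|\pi v\|,0)$. Fact F3 gives an analytic curve from this point into $A$, and its first component is an arc.

Let $c_j$ be the first coefficient of this arc with $\pi c_j\ne0$. The third component shows that $\pi c_j$ is a positive multiple of $\pi v$. The fourth has exact order $t^{2k-j}$ and tends to zero, so $j<2k$. The rule gives $c_j\in C$, and therefore $v\in\mathbb R_{>0}c_j+E\subseteq C$. □

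**A.5 Proof of Theorem 4.** The ReLU is 1-Lipschitz, and its sufficiently small increments equal its one-sided derivative. Induction over the layers gives

$$\Delta(\theta+v)=f_X'(v)+O(\|v\|^2). \tag{A.1}$$

Theorem 1(i) now yields $\mathcal C+\tilde T\subseteq K$. The map $f_X'$ is continuous and is linear on each of finitely many polyhedral cones, so $\mathcal C$ is polyhedral.

(i) Let $\mathcal S$ be the linear space of solutions $(v,\dot z,\dot h)$ of equation 4.1 with no rule imposed at the kinks. Let $\Pi$ send a solution to the list of pairs $(\dot h,\dot h-\dot z)$ at the kinks.

This linear map is onto. Proceeding layer by layer, independence lets us choose each row of $\dot W^{(l)}$ to prescribe $\dot z$ at the kinks of that unit, and $\dot h$ is free there.

The relaxed solutions form the preimage of the nonnegative orthant, which is a polyhedral cone. The exact solutions are the relaxed ones with a zero in every pair. In particular, every preimage of a nonnegative multiple of a coordinate vector is exact. By surjectivity, every relaxed solution is a sum of exact ones. Taking outputs proves (i).

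(ii) The map that rescales $\theta+v$, with $v\in\mathcal R^\perp$, is a submersion at $v=0$ and the trivial rescaling. Hence every $\theta'$ near $\theta$ satisfies $\Delta(\theta')=\Delta(\theta+v)$ for a small $v\in\mathcal R^\perp$.

By compactness, $\|f_X'(v)\|\ge c\|v\|$ on $\mathcal R^\perp$. Equation A.1 then gives $\|v\|\le C\|\Delta\|$. For $r\in\mathcal C^*$, it also gives $\langle r,\Delta\rangle\ge-C\|v\|^2$. Thus $\mathcal C^*\subseteq P$, and $K=P^*\subseteq\mathcal C$.

(iii) Write $f=c_0+\sum_ja_j\max(0,w_j^\top\bar x)$, and let $\theta'$ be close to $\theta$. If $a_j\ne0$, replacing $(a_j',w_j')$ by $(a_j,(a_j'/a_j)w_j')$ does not change the unit. The increments of these units and of $c_0$ therefore sum exactly to some $f_X'(v)$.

If $a_j=0$, moving $w_j$ alone to $w_j'$ preserves $f_X$. The increment of unit $j$ is a multiple of $\partial f_X/\partial a_j$ at that point, so it lies in $\tilde T$.

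Hence $\Delta(\theta')$ lies in the polyhedral cone $\mathcal C+\tilde T$. The dual of this cone is then contained in $P$, and lemma 1 gives $K\subseteq\mathcal C+\tilde T$. □

**A.6 Proof of Theorem 5.** The lower bound on $q_G$ uses the following lemma. Its proof rests on the classical counting of sign changes (Karlin & Studden, 1966).

**Lemma 2.** *Let $h_0,\dots,h_q$ be nonzero numbers with alternating signs. There are $1=\beta_0>\beta_1>\dots>\beta_{q+1}=0$ such that the step function equal to $h_e$ on $(\beta_{e+1},\beta_e)$ is orthogonal on $[0,1]$ to all polynomials of degree less than $q$.*

**Proof of Lemma 2.** A nonzero step function with this orthogonality has at least $q$ sign changes. Otherwise, a polynomial of degree less than $q$ could match its signs.

Let $\mathcal O$ be the open orthant containing $h$, and let $\mathcal H\subseteq\mathcal O$ be the set of height vectors for which the breakpoints exist. We show that $\mathcal H$ is nonempty, open, and closed in the connected set $\mathcal O$.

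- For any fixed breakpoints, the $q$ linear equations have a nonzero solution in the $q+1$ heights. This solution must alternate strictly, so it or its negative lies in $\mathcal H$.
- The Jacobian of the equations in $\beta_1,\dots,\beta_q$ has entries $(h_e-h_{e-1})\beta_e^{k-1}$ for $1\le e,k\le q$. It is invertible, so $\mathcal H$ is open.
- If heights in $\mathcal H$ converge within $\mathcal O$, pass to a subsequence whose breakpoints converge. The limit step function is nonzero and orthogonal to the polynomials. It has $q$ sign changes, so no interval collapses. □

**Proof of Theorem 5.** Suppose that the weights sum to zero on a nonempty $I\subseteq G$. The indicator of $I$ annihilates every $M_k$, so $q_G=\infty$. Moving the units of $I$ together to a point $w$ preserves $f_X$, and there $\partial f_X/\partial a_j=\phi(w)$ for $j\in I$. Hence $\tilde T$ contains $\phi(w)$ for all $w$ near $u_G$. By analyticity, it contains $\operatorname{span}\phi(\mathbb R^d)$. Every increment lies in this span, so property 3.2 gives $K=\tilde T=\operatorname{span}\phi(\mathbb R^d)$.

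From now on, no such subset exists. In particular, every $a_j\ne0$. We also have the following:

$$\text{a nonzero }t\in Z_q\text{ has at least }q+1\text{ distinct nonzero entries.} \tag{A.2}$$

Otherwise, a Vandermonde system would force the weights at each nonzero value to sum to zero.

*Part (i).* Statement A.2 gives $Z_{|G|}=\{0\}$, so $q_G\le|G|$.

Let $1\le q<s_G$, and order $G$ so that its partial sums $S_j$ have $s_G$ sign changes. We can choose $j_0<\dots<j_q$ so that $h_e=S_{j_e}$ alternates, with $h_0$ of either prescribed sign. Let $\zeta$ be the step function from lemma 2. With $j_{-1}=0$, put $t_j=\beta_e$ for $j_{e-1}<j\le j_e$, and put $t_j=0$ for $j>j_q$. Summation by parts gives

$$M_k(t)=\sum_{e=0}^qh_e(\beta_e^k-\beta_{e+1}^k)=k\int_0^1\zeta(s)s^{k-1}\,ds.$$

Thus $t\in Z_q\setminus\{0\}$.

Subtract from $s^{2q-1}$ its interpolating polynomial of degree less than $q$ at $\beta_1,\dots,\beta_q$. This does not change the integral for $k=2q$. By the interpolation error formula, the difference has the sign of $\prod_{e=1}^q(s-\beta_e)$ on $(0,1)$. Hence $M_{2q}(t)$ has the sign of $h_0$. Both signs occur for every $q<s_G$, so $q_G\ge s_G$.

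*Part (ii).* Fix a group, write $u=u_G$ and $E=\operatorname{lin}K$, and move only the units of this group. The partial derivatives at $\theta$ give $V_1(u)\subseteq E$. We prove by induction that $V_k(u)\subseteq E$ for $2\le k<2q_G$.

Put $q=\lfloor k/2\rfloor<q_G$, and fix a sign $\varsigma$. There is $t\in Z_q\setminus\{0\}$ with $\varsigma M_k(t)\ge0$. For even $k$, this follows from the minimality of $q_G$. For odd $k$, minimality gives $Z_q\ne\{0\}$, and we may replace $t$ by $-t$.

The map

$$(a',t')\mapsto\Big(\sum_{j\in G}a_j'(t_j')^i\Big)_{i\in\{0,\dots,q,k\}}$$

is a submersion at $(a,t)$. Indeed, a linear relation among the differentials gives a polynomial of degree at most $k\le2q+1$ with a double root at every $t_j$. By statement A.2, that polynomial is zero.

Hence there are $(a',t')$ arbitrarily close to $(a,t)$ with the same total weight, with power sums of orders $1,\dots,q$ equal to zero, and with $k$th power sum $\varsigma\mu$ for some $\mu>0$. Fix such a pair and $\xi\in\mathbb R^d$. Set $w_j'=u+\rho t_j'\xi$ and $\tau=k!/(\mu\rho^k)$. As $\rho\downarrow0$, Taylor's formula and $V_{k-1}(u)\subseteq E$ give

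$$\operatorname{dist}\big(\tau\Delta-\varsigma\,\partial_\xi^k\phi(u),E\big)=O(\rho),\qquad \tau\|\Delta\|^2=O(\rho^{2q+2-k})=O(\rho).$$

Let $(a',t')\to(a,t)$, and choose $\rho$ sufficiently small for each pair. This shows that $\varsigma\,\partial_\xi^k\phi(u)\in D(E)\subseteq K$ for both signs and all $\xi$. By polarization, $V_k(u)\subseteq E$.

Finally, let $(\delta_j)$ satisfy the constraints defining $Q_G$. Keep $a$ fixed, and put $w_j'=u+\rho\delta_j$ and $\tau=(2q_G)!\,\rho^{-2q_G}$. Then $\tau\|\Delta\|^2=O(\rho^2)$, and modulo $E$, the vector $\tau\Delta$ tends to the corresponding generator of $Q_G$. Thus $Q_G\subseteq K$.

*Part (iii).* Now let $E=\sum_GV_{2q_G-1}(u_G)$ and $K'=E+\sum_GQ_G$. We verify that $K'$ has the closure property in 3.2.

Suppose that $\delta=(\delta_j)_{j\in G}\ne0$ satisfies the constraints defining $Q_G$. For every $\xi$, the vector $(\xi^\top\delta_j)_j$ lies in $Z_{q_G}$. Hence the form $\xi\mapsto\sum_ja_j(\xi^\top\delta_j)^{2q_G}$ is nonzero and semidefinite, with a sign that depends only on $G$. The closed convex cone generated by the tensors $\sum_ja_j\delta_j^{\otimes2q_G}$ therefore contains no line. By the independence assumption, $K'$ is closed and $\operatorname{lin}K'=E$.

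For $\theta'$ near $\theta$, write $w_j'=u_G+\delta_j$ and $\rho_G=\|(\delta_j)_{j\in G}\|$, and set

$$R=\sum_G\rho_G^{2q_G},\qquad A_0^G=\sum_{j\in G}(a_j'-a_j),\qquad A_k^G=\sum_{j\in G}a_j'\delta_j^{\otimes k}\quad(k\ge1).$$

As $\theta'\to\theta$, Taylor's formula gives

$$\Delta=\sum_G\sum_{k=0}^{2q_G}\frac1{k!}\,\nabla^k\phi(u_G)[A_k^G]+o(R). \tag{A.3}$$

By independence, for $k\le 2q_G$,

$$\|A_k^G\|\le C\|\Delta\|+o(R),\qquad \|A_{2q_G}^G\|\le C\operatorname{dist}(\Delta,E)+o(R). \tag{A.4}$$

We showed above that when $a'=a$, the tensors $A_1^G,\dots,A_{q_G}^G,A_{2q_G}^G$ have no common zero on the sphere $\rho_G=1$. Compactness and homogeneity give, for $a'$ near $a$ and $\rho_G\le1$,

$$c\,\rho_G^{2q_G}\le\sum_{k=1}^{q_G}\|A_k^G\|^2+\|A_{2q_G}^G\|.$$

Summing over the groups, using equation A.4, and absorbing $o(R)$, we obtain

$$R\le C\big(\|\Delta\|^2+\operatorname{dist}(\Delta,E)\big). \tag{A.5}$$

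Let $v\in D(E)$, with sequences as in equation 3.1, whose index we suppress. By equation A.5, $\tau R$ is bounded. Pass to a subsequence on which $\tau\rho_G^{2q_G}\to\mu_G$ for every group. Whenever $\mu_G>0$, we may also assume that $\delta_j/\rho_G\to\bar\delta_j$ for $j\in G$. For such a group and $1\le k\le q_G$, equation A.4 gives

$$\tau\rho_G^{2q_G}\,\|A_k^G/\rho_G^k\|^2\le\tau\|A_k^G\|^2\to0.$$

Hence $(\bar\delta_j)_{j\in G}$ satisfies the constraints defining $Q_G$. Multiplying equation A.3 by $\tau$ and taking the limit modulo $E$ yields

$$v\in E+\sum_{G:\,\mu_G>0}\frac{\mu_G}{(2q_G)!}\sum_{j\in G}a_j\,\partial_{\bar\delta_j}^{2q_G}\phi(u_G)\subseteq K'.$$

Thus $D(E)\subseteq K'$, and so $K\subseteq K'$.

Finally, by equation A.5, $\Delta=0$ forces every $\delta_j=0$ near $\theta$. At such points, the partial derivatives span exactly $\sum_GV_1(u_G)$, which is therefore $\tilde T$. □

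**A.7 Proof of Corollary 1.** No nonempty subset of the weights $(-2)^j$ sums to zero, and their partial sums alternate. Hence $n-1\le q_G\le n$.

We claim that the functions $x^\beta\tanh^{(|\beta|)}(u^\top x)$ are linearly independent. Suppose that $\sum_{k\le e}F_k(x)\tanh^{(k)}(u^\top x)=0$, where $F_k$ is a homogeneous polynomial of degree $k$ and $F_e\ne0$. Choose $x$ with $F_e(x)\,u^\top x\ne0$. Restrict the identity to the line $tx$, and continue it to complex $t$. At a pole of $\tanh(t\,u^\top x)$, only the term $k=e$ has a pole of order $e+1$, a contradiction.

The evaluation matrix of the functions with $|\beta|\le2n$ therefore has rank $\binom{d+2n}{d}$ for some inputs, and by analyticity for almost all inputs. Theorem 5 gives the first and third claims.

For the second claim, use the notation of section A.6 with $\rho=\rho_G$. Since $Z_n=\{0\}$, the tensors $A_1^G,\dots,A_n^G$ have no common zero on the sphere $\rho=1$ when $a'=a$. Compactness, Taylor's formula, and independence give

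$$c\rho^n\le\sum_{k=1}^n\|A_k^G\|\le C\|\Delta\|+O(\rho^{n+1}).$$

Thus $\operatorname{dist}(\Delta,V_n(u))=O(\rho^{n+1})=o(\|\Delta\|)$, and so $K^{(1)}\subseteq V_n(u)$. □
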